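\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\brho}{{\boldsymbol\rho}}
\newcommand{\OO}{\mathsf O}
\newcommand{\oo}{\mathsf o}

\begin{document}
\title{Reciprocal edges in critical non-linear Hawkes processes with inhibition on an Erd\H{o}s-R\'enyi graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a non-linear Hawkes process on a dense Erd\H{o}s-R\'enyi graph with $N$ vertices in the critical case: vertices are excitatory or inhibitory with probability $\frac12$, and the kernel $\varphi$ is scaled by $N^{-1/2}$. The transfer function $h$ is smooth, bounded and bounded away from zero. All types and all spikes in a fixed time interval are observed, but the graph is not. We ask whether this reveals that edges are reciprocated. If the correlation between an edge and its reverse is the same for all pairs, the law of the observation is mutually contiguous with the law for the directed graph. Hence no test consistently separates the directed from the undirected graph. If the correlation depends on the types and $\varphi(0)h'(0)\neq0$, the laws are asymptotically singular. In the first case the signed population activity is tight, and its subsequential limits drive a single-vertex equation without a reaction term. Along a common subsequence, the limit laws for different correlations are equivalent, but they are not equal if $\varphi(0)h'(0)\ne0$.
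\end{abstract}

{\footnotesize\noindent\emph{AMS subject classification.} 60G55 (Primary), 60F05, 60K37 (Secondary).\\
\emph{Keywords and phrases.} Multivariate Hawkes process; Erd\H{o}s-R\'enyi graph; reciprocity; contiguity.}

\section{Introduction}
Hawkes processes \cite{H} and their non-linear versions \cite{BM} are standard models for the spike trains of interacting neurons. With interactions of order $1/N$, large networks have deterministic mean-field limits \cite{DFH}. If excitation and inhibition are balanced, the natural order is $N^{-1/2}$, and the limit is random. On the complete graph this was shown in \cite{ELL} for weights that are redrawn at every spike, and in \cite{PRS,Er} for weights attached to the neurons. Stiefel \cite{St} studied the model of \cite{PRS} on a directed Erd\H{o}s-R\'enyi graph. He proved limit theorems in the unbalanced case, and explained that the balanced, or critical, case requires an a-priori estimate on the scale of the central limit theorem.

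In \cite{St}, the edges $i\to j$ and $j\to i$ are independent. In the cortex, reciprocal connections are over-represented \cite{So}, and in the classical undirected Erd\H{o}s-R\'enyi graph every edge is reciprocated. With interactions of order $N^{-1/2}$ one expects this to matter, because the activity of a vertex comes back to it through its neighbours. In spin glass dynamics, the echo adds a retarded self-interaction, the Onsager reaction term, to the limit equation; see \cite{CS}, and \cite{BG1,BG2} for proofs in the asymmetric and the symmetric case. For rate networks, its consequences are worked out in \cite{MBO,SBJP}, and a non-rigorous mean-field theory of critically balanced networks with independent weights is given in \cite{HF}. Two other lines of work are related to ours. In \cite{DLZ}, laws of diffusions averaged over different disorders with independent entries are compared on the scale of large deviations. In \cite{DF}, the edge density of a hidden graph is estimated from a linear Hawkes process.

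We ask whether the spike trains of the critical model show that the graph is directed. The answer is a dichotomy, which we prove on fixed time intervals under Assumption~\ref{ass}. Reciprocity that does not depend on the types of the vertices cannot be detected consistently, even from all spikes of all neurons and even if the graph is undirected (Theorem~\ref{T1}.1). Any dependence on the types can be detected, provided that $\varphi(0)h'(0)\neq0$ (Theorem~\ref{T1}.2). In the first case the mean-field equation has no reaction term, and reciprocity acts on subsequential limits through an equivalent change of measure. This change is non-trivial if $\varphi(0)h'(0)\ne0$ (Theorem~\ref{T2}). We know of no earlier result of this kind.

\section{Model and assumptions}
We write $\mathcal C^k_b$ for the bounded functions with $k$ bounded continuous derivatives, and fix a time horizon $T<\infty$.

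\begin{assumption}[Critical mean-field setting with reciprocity]\label{ass}
Let $q\in(0,1)$, $\sigma^2=q(1-q)$ and $\rho_*=-\min(\frac q{1-q},\frac{1-q}q)$.
\begin{enumerate}
\item The types $U_1,\dots,U_N$ are independent and uniform on $\{-1,1\}$.
\item The edge $j\to i$ is present if $V_{ji}=1$. Given $U$, all $V_{ji}$ are Bernoulli with parameter $q$, and the loops $V_{ii}$ and the pairs $(V_{ij},V_{ji})$, $i<j$, are independent. The correlation $\rho_{ij}$ of $V_{ij}$ and $V_{ji}$ is $\rho_{++}$, $\rho_{+-}$ or $\rho_{--}$, according to the types of $i$ and $j$. Here $\brho=(\rho_{++},\rho_{+-},\rho_{--})\in[\rho_*,1]^3$.
\item $h\in\mathcal C^3_b(\mathbb R)$, $h_{\min}:=\inf h>0$, and $\varphi\in\mathcal C^1_b([0,\infty))$.
\end{enumerate}
\end{assumption}

\begin{definition}[Critical Hawkes process]
Given $(U,V)$, the counting processes $Z^1,\dots,Z^N$ start in $0$, have no common jumps, and have intensities $h(I^i_t)$, where
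\[
I^i_t=\frac1{\sqrt N}\sum_{j=1}^NU_jV_{ji}X^j_t,\qquad X^j_t=X_t(Z^j),\qquad X_t(z)=\int_0^{t-}\varphi(t-s)\,dz_s .
\]
The joint law of $(U,V,Z)$ is $\PP_\brho$. If all three entries of $\brho$ equal $\rho$, we write $\PP_\rho$. The dependence on $N$ is mostly suppressed.
\end{definition}

\begin{remark}[Interpretation]
The interval $[\rho_*,1]$ consists of all possible correlations. The law $\PP_0$ is the critical model of \cite[Section 3.2]{St}, and under $\PP_1$ the graph is undirected. We call an event \emph{observable} if it is determined by $U$ and $(Z^i_t)_{i\le N,\,t\le T}$. Its probability includes the average over the graph.
\end{remark}

\section{Results on the mean-field model}
\subsection{Detection of reciprocity}
Throughout, $\varepsilon_N$ denotes a sequence that is $O(N^{-k})$ for every $k$.

\begin{theorem}[Contiguity and singularity]\label{T1}
Let Assumption~\ref{ass} hold.
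\begin{enumerate}
\item There are $C,\kappa>0$ and $(\varepsilon_N)$, depending only on $q,h,\varphi,T$, such that for all $\rho,\rho'\in[\rho_*,1]$ and all observable events $E$,
\begin{equation}\label{holder}
\PP_\rho(E)\le C\,\PP_{\rho'}(E)^\kappa+\varepsilon_N .
\end{equation}
In particular, the laws of the observation under $\PP_\rho$ and $\PP_{\rho'}$ are mutually contiguous.
\item If $\varphi(0)h'(0)\ne0$ and $\rho_{++},\rho_{+-},\rho_{--}$ are not all equal, there are observable events $E_N$ with $\PP_0(E_N)\to0$ and $\PP_\brho(E_N)\to1$.
\end{enumerate}
\end{theorem}

\noindent By 1., a property of the spike trains holds with probability tending to one on the directed graph if and only if it does so on the undirected graph. In particular, $\rho$ has no consistent estimator.

\begin{remark}[Heuristics]
A spike of $i$ reaches $j$ with weight $U_iV_{ij}/\sqrt N$ and returns with weight $U_jV_{ji}/\sqrt N$. The echo caused by reciprocity is therefore proportional to $U_i\frac1N\sum_j\rho_{ij}U_j$. This is of order one if $\rho_{ij}$ depends on the types. Otherwise the excitatory and inhibitory echoes cancel up to order $N^{-1/2}$, and $N$ perturbations of that size lie on the border of detectability. The difficulty is to show that the cancellation persists at this precision up to an arbitrary time $T$.
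\end{remark}

\begin{remark}[Loops]
We keep the loops, as in \cite{St}. Deleting them changes the intensity of $Z^i$ by at most $CZ^i_{t-}/\sqrt N$. The relative entropies between the laws with and without loops are then bounded in both directions, so these laws are mutually contiguous. Hence the dichotomy between contiguity and singularity also holds without loops.
\end{remark}

\subsection{Mean-field limits}
The macroscopic variable is the signed activity
\[
S^N_t=\frac1{\sqrt N}\sum_{j=1}^NU_jZ^j_t .
\]
For a continuous path $S$ with $S_0=0$, put $A_t=\varphi(0)S_t+\int_0^t\varphi'(t-s)S_s\,ds$. Let $\mu_S$ be the law of a Cox process with intensity $\lambda_t=h(qA_t+\sigma Y_t)$, where $Y$ is a centered Gaussian process whose covariance $K$ solves
\begin{equation}\label{dmft}
\begin{aligned}
K(s,t)={}&\int_0^{s\wedge t}\varphi(s-r)\varphi(t-r)\E[\lambda_r]\,dr\\
&+\int_0^s\!\!\int_0^t\varphi(s-r)\varphi(t-r')\E[\lambda_r\lambda_{r'}]\,dr'dr .
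\end{aligned}
\end{equation}
This is well defined by Lemma~\ref{l:fix} and does not involve $\rho$. It is a spiking analogue of the conditional Gaussian description in \cite{HF}. Below, $S^N$ carries the Skorohod topology, and the $Z^i$ are viewed as point measures on $[0,T]$.

\begin{theorem}[Mean-field limits for type-independent reciprocity]\label{T2}
Let Assumption~\ref{ass} hold, and let $\rho,\rho'\in[\rho_*,1]$.
\begin{enumerate}
\item Under $\PP_\rho$, the sequence $(S^N)$ is tight with continuous limit points. Its drift $N^{-1/2}\sum_jU_jh(I^j_t)$ is bounded in every $L^p$, $p<\infty$, uniformly in $N$ and $t\le T$. If $S^N\Rightarrow S$ along a subsequence, then along it, for every $k$,
\[
(S^N,Z^1,\dots,Z^k)\Rightarrow(S,\bar Z^1,\dots,\bar Z^k),
\]
where, given $S$, the $\bar Z^i$ are independent with law $\mu_S$.
\item Suppose that, along a common subsequence, the laws of $S^N$ under $\PP_\rho$ and $\PP_{\rho'}$ converge to $\nu_\rho$ and $\nu_{\rho'}$. Then $\nu_\rho$ and $\nu_{\rho'}$ are equivalent.
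\item With $F^N_t=(S^N_t)^2-\frac1N\sum_jZ^j_t$,
\[
\lim_{t\downarrow0}\limsup_{N\to\infty}\Big|\frac{\E_\rho F^N_t-\E_{\rho'}F^N_t}{t^3}-\frac{\rho-\rho'}3\,\sigma^2\varphi(0)^2h'(0)^2h(0)\Big|=0 .
\]
If $\rho\ne\rho'$ and $\varphi(0)h'(0)\neq0$, then $\nu_\rho\ne\nu_{\rho'}$ in 2.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness and scope]
By 3., contiguity in Theorem~\ref{T1}.1 cannot be improved to a vanishing total variation distance: the directed and the undirected graph have different mean-field limits when $\varphi(0)h'(0)\neq 0$. We do not prove that the limit law of $S^N$ is unique; the theorem applies to every subsequential limit. We also make no claim for horizons $T$ that grow with $N$.
\end{remark}

\section{Proofs}
Subsection~\ref{ss:pre} introduces an enlarged observation and three general estimates. Subsection~\ref{ss:dir} bounds signed sums on the directed graph, and Subsection~\ref{ss:der} computes derivatives with respect to the correlations. Theorem~\ref{T1} is proved in~\ref{ss:T1}, and Theorem~\ref{T2} in~\ref{ss:T2}. Constants $C,c>0$ and sequences $\varepsilon_N$ may change from line to line. We use the likelihood formula and the innovation theorem for point processes with bounded intensities; see \cite{Br}.

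\subsection{Preliminaries}\label{ss:pre}
\textbf{Marks.} Choose $\alpha>0$ so small that
\[
h_1=\tfrac12(h+\alpha h'),\qquad h_2=\tfrac12(h-\alpha h'),\qquad h_3=1-\alpha h'
\]
are bounded away from zero. Given $(U,V,Z)$, and independently for all spikes and vertices, give a spike of $i$ at time $t$ the mark $a\in\{1,2\}$ with probability $(h_a/h)(I^i_t)$, and add Poisson points with mark $3$ at rate $h_3(I^i_t)$. This yields $\bZ^i=(Z^{i,a})_a$ with intensities $h_a(I^i_t)$ and $Z^i=Z^{i,1}+Z^{i,2}$. We call it the \emph{marked} version. In the \emph{plain} version there is a single mark, with rate function $h$. Unless we specify one, statements hold for both versions. The functional $X_t$ always ignores points with mark $3$.

Let $\mathcal F_t$ be generated by $U$ and all $\bZ^i$ up to time $t$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(V)$. The processes $M^{i,a}=Z^{i,a}-\int h_a(I^i_s)ds$ are $\mathcal G$-martingales. Put $g_a=h_a'/h_a$, $g=h'/h$ and $W=N^{-1/2}\sum_iU_i$.

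\medskip\noindent
\textbf{Freezing.} For use in Lemma~\ref{l:drift}, we allow $X_t$ to be replaced by $X_{t\wedge t_0}$ in the definition of the model, for a fixed $t_0$. Everything up to and including \eqref{transfer} is proved in this generality, with constants independent of $t_0$. The original model has $t_0=T$.

\medskip\noindent
\textbf{Domination.} Let $Q$ be the law of a Poisson configuration on $(0,T]$ with rate $\lambda_0\ge\max_a\sup h_a$ for each mark. By thinning, we may assume $\bZ^i\subset\Pi^i$ with independent $\Pi^i\sim Q$. Write $n(z)$ for the number of points of a configuration $z$. Write $n_i(J)$ for the number of points of $\bZ^i$ with times in $J$, and $n_i(t)=n_i([0,t])$.

Let $G$ be the event that $\max_in(\Pi^i)\le\log N/\sqrt{\log\log N}$ and that $\bigcup_i\Pi^i$ has at most $N^{2/5}$ points in every time interval of length $N^{-2/3}$. Poisson tail bounds give $\PP(G^c)\le\varepsilon_N$. On $G$ we have $e^{Cn_i(T)}=N^{o(1)}$. We put
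\[
\|\mathcal Y\|_p=\E[|\mathcal Y|^p1_G]^{1/p}.
\]
Estimates in which the dependence on $p$ is displayed hold uniformly for $8\le p\le(\log N)^k$, for each fixed $k$. Terms $o(1)$ refer to $N\to\infty$ and are uniform in these $p$, in time and in the correlations. All random variables whose moments we estimate are bounded by $CN^C\sum_ie^{Cn_i(T)}$. For fixed $p$, omitting $1_G$ therefore changes their norms by $o(1)$.

If $\Phi$ is measurable and $0\le\Phi\le\beta e^{Cn}$, then
\begin{equation}\label{lln}
\Big\|\frac1N\sum_i\Phi(\bZ^i)\Big\|_p\le C\int\Phi\,dQ+\beta N^{-1/2+o(1)} .
\end{equation}
Indeed, $\Phi(\bZ^i)\le\sum_{z\subset\Pi^i}\Phi(z)$. These bounds are independent with mean at most $e^{3\lambda_0T}\int\Phi\,dQ$. After truncating $n(\Pi^i)$ as in $G$, they are at most $\beta N^{o(1)}$, and Hoeffding's inequality applies.

The next lemma follows from a known exponential inequality \cite{BJY,BT}.

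\begin{lemma}\label{l:mart}
Let $M$ be a sum of stochastic integrals against compensated point processes with intensities and without common jumps, evaluated at a bounded stopping time. Alternatively, let $M$ be a sum of conditionally independent centered variables. Let $\mathcal V=[M]+\langle M\rangle$ be the sum of the optional and the predictable quadratic variation. Then $\|M\|_p\le C\sqrt{p\,\|\mathcal V\|_p}$.
\end{lemma}
\begin{proof}
From $e^{x-x^2/2}\le1+x+x^2/2$ we get $\E\exp(\theta M-\theta^2\mathcal V/2)\le1$, by It\^o's formula or by independence. Hence $\PP(|M|>x,\mathcal V\le y)\le2e^{-x^2/2y}$. With $y_0=\|\mathcal V\|_p$ and $y=x^{3/2}y_0$, Markov's inequality gives
\[
\PP\big(|M|>x\sqrt{py_0},\,G\big)\le2e^{-p\sqrt x/2}+x^{-3p/2}.
\]
The integral of the right side against $px^{p-1}dx$ over $[1,\infty)$ is at most $C^p$.
\end{proof}

\begin{lemma}\label{l:chain}
Let $x,y$ range over a cube of side $t$ in $[0,T]^d$, $d\le2$. Let $J_{xy}$ be the union of the closed intervals between corresponding coordinates of $x$ and $y$. Suppose that $\mathcal Y(x)=N^{-1/2}\sum_i\phi_i(x)$, where
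\begin{equation}\label{incr}
|\phi_i(x)-\phi_i(y)|\le C(1+n_i(T))\big(n_i(J_{xy})+|x-y|\big),
\end{equation}
and that $\|\mathcal Y(x)-\mathcal Y(y)\|_p\le\beta\sqrt{p|x-y|}+N^{-1/4+o(1)}$. Then
\[
\Big\|\sup_{x,y}|\mathcal Y(x)-\mathcal Y(y)|\Big\|_p\le C\beta\sqrt{pt}+o(1).
\]
\end{lemma}
\begin{proof}
Use dyadic chaining down to the first level $k_N$ with $t2^{-k_N}\le N^{-2/3}$. On $G$, \eqref{incr} bounds the oscillation in a finest cell by $N^{-1/10+o(1)}$. Level $k$ has at most $C4^k$ links. Since $p\ge8$, the largest increment over them has norm at most $C2^{k/4}(\beta\sqrt{pt2^{-k}}+N^{-1/4+o(1)})$. Sum over $k\le k_N$ and use $2^{k_N/4}\le CN^{1/6}$.
\end{proof}

\subsection{Signed sums on the directed graph}\label{ss:dir}
As in \cite{BG1}, we average the likelihood over the incoming edges of each vertex. Let $\pi$ be the product Bernoulli$(q)$ law on $\{0,1\}^N$, and write $\pi[\cdot]$ for the average over $v\sim\pi$. Put $I_t(v)=N^{-1/2}\sum_jU_jv_jX^j_t$ and
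\[
L_t(z;v)=\exp\Big(\sum_a\int_0^t\log\frac{h_a(I_r(v))}{\lambda_0}\,dz^a_r+\sum_a\int_0^t\big(\lambda_0-h_a(I_r(v))\big)dr\Big).
\]
Here $I_r(v)$ is always computed from the actual spike trains. Given $(U,V)$, the density of $(\bZ^i)_i$ on $[0,t]$ with respect to $Q^{\otimes N}$ is $\prod_iL^i_t$, where $L^i_t=L_t(\bZ^i;V_{\cdot i})$. Define
\[
\ell^i_t(v)=\frac{L_t(\bZ^i;v)}{\pi[L_t(\bZ^i;\cdot)]},\qquad\Lambda^{i,a}_t=\pi\big[\ell^i_{t-}\,h_a(I_t)\big].
\]
We have $L_t\le C$ and $\ell^i_t\le Ce^{Cn_i(t)}$. By Bayes' formula, under $\PP_0$ and given $\mathcal F_t$, the columns $V_{\cdot i}$ are independent with laws $\ell^i_t\pi$. So under $\PP_0$, the $\mathcal F$-intensity of $Z^{i,a}$ is $\Lambda^{i,a}$.

For a function $f$ of a configuration, put
\[
\bar f=\pi\Big[\int f(z)L_T(z;\cdot)\,Q(dz)\Big],\qquad[f]^2=\int e^{Cn}f^2\,dQ,
\]
with a sufficiently large $C$. Thus $\bar f$ is the conditional mean of $f$ for an additional vertex with fresh incoming edges and no outgoing ones.

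\begin{lemma}\label{l:dir}
Under $\PP_0$, uniformly in measurable $f$ with $|f|\le Ce^n$,
\[
\Big\|\frac1{\sqrt N}\sum_i\big(f(\bZ^i)-\bar f\big)\Big\|_p+\Big\|\frac1{\sqrt N}\sum_iU_if(\bZ^i)\Big\|_p\le C\sqrt p\,[f]+N^{-1/4+o(1)} .
\]
\end{lemma}
\begin{proof}
Since $|\bar f|\le C[f]$ and $\|W\|_p\le\sqrt p$, it suffices to bound $N^{-1/2}\sum_iw_i(f(\bZ^i)-\bar f)$ for $w_i=1$ and for $w_i=U_i$.

We start with a pathwise identity. Fix a realization, and let
\[
\phi_r(v)=\int f\big(\bZ^i|_{(0,r]}+z'|_{(r,T]}\big)L_T(z';v)\,Q(dz').
\]
Let $z\oplus_rz'$ consist of the points of $z$ strictly before $r$ and those of $z'$ strictly after $r$. Define $\phi^a_r$ like $\phi_r$, but with argument $\bZ^i\oplus_rz'+\delta_{(r,a)}$. The measure $L_T(z';v)Q(dz')$ is the law of a Poisson process with rates $h_a=h_a(I_r(v))$. Between the points of $\bZ^i$, its backward equation and the definition of $\ell^i$ give, for almost every $r$,
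\[
\partial_r\phi=-\sum_ah_a(\phi^a-\phi),\qquad\partial_r\ell^i=-\ell^i\sum_a(h_a-\Lambda^{i,a}).
\]
At a point with mark $a$, $\phi$ jumps to $\phi^a$ and $\ell^i$ is multiplied by $h_a/\Lambda^{i,a}$. Moreover, $\pi[\ell^i_r\phi_r]$ equals $\bar f$ at $r=0$ and $f(\bZ^i)$ at $r=T$. The product rule yields
\begin{equation}\label{repr}
f(\bZ^i)-\bar f=\iint L_T(z';v)\sum_a\int_0^TH^{i,a}_r(v,z')\big(dZ^{i,a}_r-\Lambda^{i,a}_rdr\big)\,Q(dz')\,\pi(dv),
\end{equation}
where
\[
H^{i,a}_r(v,z')=\ell^i_{r-}(v)\Big(\frac{h_a(I_r(v))}{\Lambda^{i,a}_r}f(\bZ^i\oplus_rz'+\delta_{(r,a)})-f(\bZ^i\oplus_rz')\Big).
\]
For fixed $(v,z')$, the integrand $H^{i,a}$ is $\mathcal F$-predictable. The only anticipating factor in \eqref{repr} is $L_T$, which is bounded and does not depend on $i$. By Minkowski's inequality, the norm we seek is therefore at most
\[
C\iint\Big\|\frac1{\sqrt N}\sum_{i,a}w_i\int_0^TH^{i,a}_r(v,z')\big(dZ^{i,a}_r-\Lambda^{i,a}_rdr\big)\Big\|_p\,Q(dz')\,\pi(dv).
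\]
This martingale has $\mathcal V\le\frac CN\sum_i\Phi(\bZ^i,z')$, where
\[
\Phi(z,z')=\sum_a\int_0^Te^{Cn(z\oplus_rz')}\big(f^2(z\oplus_rz'+\delta_{(r,a)})+f^2(z\oplus_rz')\big)(dz^a_r+dr).
\]
Under $Q\otimes Q$, we may replace $dz^a_r$ by $\lambda_0dr$, and $z\oplus_rz'$ has law $Q$. Mecke's formula then gives $\iint\Phi\,dQ\,dQ\le C[f]^2$. Also $\Phi\le Ce^{Cn(z)+Cn(z')}$. By Lemma~\ref{l:mart} and \eqref{lln}, the norm is at most
\[
C\sqrt p\int\Big(\int\Phi(z,z')Q(dz)+e^{Cn(z')}N^{-1/2+o(1)}\Big)^{1/2}Q(dz'),
\]
and Jensen's inequality finishes the proof.
\end{proof}

In the marked version, define
\[
\hat\Xi^j_s=\frac1\alpha\big(Z^{j,1}_s-Z^{j,2}_s+Z^{j,3}_s-s\big),\qquad\hat R(u,s)=\frac1{\sqrt N}\sum_jU_jX^j_u\hat\Xi^j_s .
\]
For a two-parameter process we write $\hat R^*_t=\sup_{u,s\le t}|\hat R(u,s)|$. The summands of $S^N$ and $\hat R$ satisfy \eqref{incr}, so their increments $f$ have $[f]^2\le C|x-y|$. Lemmas~\ref{l:dir} and~\ref{l:chain} give, under $\PP_0$,
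\begin{equation}\label{dirbound}
\Big\|\sup_{s\le u\le t}|S^N_u-S^N_s|\Big\|_p\le C\sqrt{p(t-s)}+o(1),\qquad\|\hat R^*_t\|_p\le C\sqrt{pt}+o(1).
\end{equation}

\subsection{Derivatives with respect to the correlations}\label{ss:der}
In this subsection, $(\rho_{ij})$ may be any symmetric array in $[\rho_*,1]$ that depends on $U$. Let $\Delta_{ji}$ denote the value at $V_{ji}=1$ minus the value at $V_{ji}=0$, with all point configurations held fixed. Let $\mathcal E_{ji}(t)$ be the factor by which $L^i_t$ changes when $V_{ji}$ is flipped, and put
\[
\xi_{ji}(t)=\frac{\Delta_{ji}L^i_t}{L^i_t}=(1-2V_{ji})(\mathcal E_{ji}(t)-1).
\]
As $\mathcal E_{ji}$ is a stochastic exponential,
\[
d\xi_{ji}=\sum_a\gamma^a_{ji}\,dM^{i,a},\qquad\gamma^a_{ji}(t)=\mathcal E_{ji}(t-)\frac{\Delta_{ji}h_a(I^i_t)}{h_a(I^i_t)} .
\]
The probability that $(V_{ij},V_{ji})=(x,y)$ is affine in $\rho_{ij}$ with slope $\sigma^2(-1)^{x+y}$. In the density $\prod_kL^k_t$, the edge $V_{ji}$ enters only $L^i_t$, and $V_{ij}$ enters only $L^j_t$. So for $\mathcal F_t$-measurable $F$ and bounded $\psi$, conditionally on $U$,
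\begin{equation}\label{pair}
\partial_{\rho_{ij}}\E[F\psi(I^i_t)]=\sigma^2\,\E\Big[F\,\xi_{ij}(t)\big(\xi_{ji}(t)\psi(I^i_t)+\mathcal E_{ji}(t)\Delta_{ji}\psi(I^i_t)\big)\Big].
\end{equation}
This is a Bernoulli form of the Gaussian interpolation formula. Since $\xi_{ij}$ and $\xi_{ji}$ have no common jumps,
\[
\Theta_t:=\sum_{i<j}\xi_{ij}(t)\xi_{ji}(t)=\sum_{i,a}\int_0^t\Gamma^{i,a}_u\,dM^{i,a}_u,\qquad\Gamma^{i,a}_u=\sum_{j\ne i}\xi_{ij}(u-)\gamma^a_{ji}(u),
\]
is a $\mathcal G$-martingale. For an $\mathcal F$-stopping time $\tau\le T$ and $\mathcal F_\tau$-measurable $F$, \eqref{pair} and optional stopping give
\begin{equation}\label{score}
\partial_\rho\E_\rho[F]=\sigma^2\E_\rho[F\Theta_\tau].
\end{equation}

To estimate $\Theta$, put $b_i(t)=Z^i_{t\wedge t_0}e^{Cn_i(t)}$ and $\bar b=\frac1N\sum_ib_i$. The constant in the exponent may grow from line to line, so that $b_i^2$ and $n_ib_i$ are again bounded by $b_i$. By \eqref{lln}, $\|\bar b(t)\|_p\le C(t\wedge t_0)+o(1)$. Define
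\[
\Xi^j_s=\sum_a\int_0^sg_a(I^j_r)\,dM^{j,a}_r,\qquad R(u,s)=\frac1{\sqrt N}\sum_jU_jX^j_u\Xi^j_s .
\]
The supremum and the total variation of $X^j$ on $[0,t]$ are at most $Cb_j(t-)$, and $\mathcal E_{ji}\le Ce^{Cn_i}$. Hence $\gamma^a_{ji}$ and $\xi_{ji}$ are $O(N^{-1/2}b_je^{Cn_i})$. Using $|\mathcal E_{ji}-1|=|\xi_{ji}|$ and Taylor's formula for $h_a\in\mathcal C^2_b$, we obtain
\begin{equation}\label{taylor}
\begin{aligned}
\gamma^a_{ji}(t)&=N^{-1/2}U_jX^j_t\,g_a(I^i_t)+O(N^{-1}b_je^{Cn_i}),\\
\xi_{ji}(t)&=N^{-1/2}U_j\int_0^tX^j_s\,d\Xi^i_s+O(N^{-1}b_je^{Cn_i}).
\end{aligned}
\end{equation}
Insert this in $\Gamma^{i,a}$ and add the missing term $j=i$. With $b_i$ and $\bar b$ taken at $u-$,
\begin{equation}\label{gamma}
\sqrt N\,\Gamma^{i,a}_u=U_ig_a(I^i_u)\int_0^{u-}X^i_s\,R(u,ds)+O\big(b_i(\bar b+N^{-1/2})\big).
\end{equation}
By partial integration and left-continuity of $R$ in $u$, the integral is at most $Cb_i(u-)R^*_{u-}$ in absolute value. Therefore
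\begin{equation}\label{bracket}
[\Theta]_t+\langle\Theta\rangle_t\le\frac CN\sum_i\int_0^tb_i(u-)\big(R^*_{u-}+\bar b(t)+N^{-1/2}\big)^2\big(dn_i(u)+du\big).
\end{equation}

The marks were chosen for the following reason. Given $(U,V,Z)$, the marked processes $\Xi^j$ and $\hat\Xi^j$ have the same conditional mean
\begin{equation}\label{mean}
\int_0^sg(I^j_r)\,dZ^j_r-\int_0^sh'(I^j_r)\,dr,
\end{equation}
which is the plain version of $\Xi^j_s$. Thus $R$, which depends on the hidden graph, has the $\mathcal F$-adapted substitute $\hat R$.

\subsection{Proof of Theorem~\ref{T1}}\label{ss:T1}
\textbf{Proof of 1.:} We work in the marked version and prove \eqref{holder} for all $E\in\mathcal F_T$. It suffices to treat large $N$. The plan is to stop when $\hat R$ crosses a rapidly growing barrier. Up to this time, \eqref{score} allows us to compare the laws, and the comparison is strong enough to show that a crossing is unlikely for every $\rho$.

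\medskip\noindent
\textbf{Step 1: $\|(R-\hat R)^*_T\|_p\le C\sqrt p$ under every $\PP_\rho$.}
The summands $\phi_j(u,s)=U_jX^j_u(\Xi^j_s-\hat\Xi^j_s)$ satisfy \eqref{incr}. By \eqref{mean}, they are independent and centered given $(U,V,Z)$. The square of an increment is at most $C(1+n_j(T))^3(n_j(J_{xy})+|x-y|)$. Its conditional expectation obeys a bound of the same form, because the points with mark $3$ are conditionally Poisson with bounded rate. By Lemma~\ref{l:mart} and \eqref{lln}, Lemma~\ref{l:chain} applies with $\beta=C$.

\medskip\noindent
\textbf{Step 2: Comparison up to a stopping time.}
Let $m>0$, and let $\delta>0$ with $T/\delta\in\mathbb N$. For $1\le k\le T/\delta$, put
\[
\tau=\inf\{t:(\hat R^*_t)^2>me^{t/\delta}\}\wedge T,\qquad\beta_k=\delta me^k .
\]
For $u\le\tau$ we have $R^*_{u-}\le(me^{u/\delta})^{1/2}+(R-\hat R)^*_T$. By \eqref{lln}, for $N\ge N_0(\delta)$,
\[
\Big\|\frac1N\sum_ie^{Cn_i(T)}\int_0^{k\delta}e^{u/\delta-k}\big(dn_i(u)+du\big)\Big\|_p\le C\delta .
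\]
Together with Step 1, this shows that the right side of \eqref{bracket} at time $\tau\wedge k\delta$ has norm at most $C(\beta_k+p)$. Lemma~\ref{l:mart} gives
\begin{equation}\label{stopped}
\|\Theta_{\tau\wedge k\delta}\|_p\le C(\beta_k+p),
\end{equation}
where $C$ does not depend on $\delta$, $m$ or $k$.

Let $E\in\mathcal F_{\tau\wedge k\delta}$. Choose $\varepsilon_N\in[e^{-(\log N)^2},1]$ such that $\E_\rho[\sup_t|\Theta_t|1_{G^c}]\le\varepsilon_N$ for all $\rho$, and put
\[
y(\rho)=9-\log(\PP_\rho(E)+\varepsilon_N)\in[8,\,9+(\log N)^2].
\]
Apply \eqref{score} to $F=1_E$, and use H\"older's inequality with the exponent $p=y(\rho)$, as in Yudovich's uniqueness argument for the Euler equation. By \eqref{stopped},
\[
|y'|\le(\PP_\rho(E)+\varepsilon_N)^{-1/y}\,\|\Theta_{\tau\wedge k\delta}\|_y+1\le C(y+\beta_k).
\]
Gronwall's inequality gives $y(\rho)+\beta_k\ge\kappa_0(y(\rho')+\beta_k)$ with $\kappa_0=e^{-2C}$. Hence
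\begin{equation}\label{comp}
\PP_\rho(E)\le e^{9+\beta_k}\big(\PP_{\rho'}(E)+\varepsilon_N\big)^{\kappa_0},\qquad E\in\mathcal F_{\tau\wedge k\delta}.
\end{equation}
The exponent $\kappa_0$ does not depend on $\delta$, $m$ or $k$.

\medskip\noindent
\textbf{Step 3: Removing the stopping time.}
By \eqref{dirbound} and Markov's inequality, $\PP_0((\hat R^*_T)^2>x)\le Ce^{-c_0x}+\varepsilon_N$ for some $c_0>0$ and all $x>0$. Now fix $\delta$ with $e\delta\le c_0\kappa_0/2$. The event $E_k=\{(k-1)\delta\le\tau<k\delta\}$ lies in $\mathcal F_{\tau\wedge k\delta}$ and implies $(\hat R^*_T)^2>me^{k-1}$. By \eqref{comp} with $\rho'=0$,
\[
\PP_\rho(E_k)\le Ce^{\delta me^k}\big(e^{-c_0\kappa_0me^{k-1}}+\varepsilon_N\big)\le Ce^{-cm}+e^{Cm}\varepsilon_N .
\]
For $E\in\mathcal F_T$, the event $E\cap\{\tau=T\}$ lies in $\mathcal F_\tau$. Applying \eqref{comp} to it and adding the probabilities of the $E_k$, we find a constant $C_1$ such that, for all $m>0$,
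\[
\PP_\rho(E)\le Ce^{C_1m}\big(\PP_{\rho'}(E)+\varepsilon_N\big)^{\kappa_0}+Ce^{-cm}.
\]
If $\PP_{\rho'}(E)+\varepsilon_N<1$, choose $m$ by $e^{2C_1m}=(\PP_{\rho'}(E)+\varepsilon_N)^{-\kappa_0}$. This gives \eqref{holder}, which is trivial in the remaining case. \qed

\medskip
We record a consequence. Let $\mathcal Y$ be $\mathcal F_T$-measurable and bounded as in Subsection~\ref{ss:pre}. Apply \eqref{holder} to $\{|\mathcal Y|>x\}$ and integrate over $x$ up to a power of $N$. For fixed $p$, this yields
\begin{equation}\label{transfer}
\sup_\rho\|\mathcal Y\|_{L^p(\PP_\rho)}\le C_p\|\mathcal Y\|_{L^{2p/\kappa}(\PP_0)}+o(1).
\end{equation}

From now on we use the plain version without freezing, unless stated otherwise, and drop the index $a$. Put $A^N_u=N^{-1/2}\sum_jU_jX^j_u$. Then
\begin{equation}\label{prior}
|A^N_u|\le C\sup_{s\le u}|S^N_s|,\qquad\pi[I_u^2]\le(A^N_u)^2+C\bar b(u).
\end{equation}
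Given an array of correlations and a vertex $i$, let $\PP^{(r)}$, $0\le r\le1$, be the law obtained by multiplying all $\rho_{ij}$, $j\ne i$, by $r$. Under $\PP^{(0)}$, the column $V_{\cdot i}$ is independent of the other edges, so its law given $\mathcal F_u$ is $\ell^i_u\pi$.

\begin{lemma}\label{l:small}
Let $\psi(x)=|x|\wedge1$ and $0<\epsilon\le1$. For every array of correlations and all $i,k$,
\begin{align*}
\E\big[1_{|A^N_u|\le\epsilon}\,\psi(I^i_u)\big]&\le C(\epsilon+\sqrt u)+o(1),\\
\E\big[1_{|A^N_u|\le\epsilon}\,b_k(u)\psi(I^i_u)\big]&\le Cu(\epsilon+\sqrt u)+o(1).
\end{align*}
\end{lemma}
\begin{proof}
Let $F$ be the factor in front of $\psi$. By \eqref{prior},
\[
\E^{(0)}[F\psi(I^i_u)]\le C\,\E^{(0)}\big[Fe^{Cn_i}(\epsilon+\bar b^{1/2})\big].
\]
By \eqref{pair}, $|\partial_r\E^{(r)}[F\psi(I^i_u)]|\le C\E^{(r)}[Fb_i\bar b]$. Bound $n_i$, $b_i$, $b_k$ and $\bar b$ by the same functionals of the $\Pi^j$. The bound for $\bar b(u)$ converges in $L^2$ to a constant of at most $Cu$, and the bound for $b_k(u)e^{Cn_i(u)}$ has mean at most $Cu$. Both claims follow.
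\end{proof}

\noindent\textbf{Proof of 2.:}
Assume $\rho_{++}\ne\rho_{+-}$. Otherwise $\rho_{--}\ne\rho_{+-}$, and the same proof applies to the inhibitory vertices. Put
\[
\chi=\tfrac12\sigma^2\varphi(0)^2h'(0)^2(\rho_{++}-\rho_{+-})\neq0,\qquad B_u=\Big\{\sup_{s\le u}|A^N_s|\le\epsilon\Big\}.
\]

\noindent\textbf{Step 1: The echo at one vertex.}
Let $\tilde\Lambda^i$ be the $\mathcal F$-intensity of $Z^i$ under $\PP_\brho$. We show that, for almost every $u$,
\begin{equation}\label{echo}
\E_\brho\Big[1_{B_u}1_{U_i=1}\Big|\tilde\Lambda^i_u-\Lambda^i_u-\chi\int_0^uZ^i_sds\Big|\Big]\le Cu^2(\epsilon+\sqrt u)+o(1).
\end{equation}
First, at time $u$ and for $j\neq i$,
\begin{equation}\label{order}
|\xi_{ij}\xi_{ji}|\le CN^{-1}b_ib_j\big(u+1_{n_i\ge2}+1_{n_j\ge2}\big).
\end{equation}
Only the case $n_i=n_j=1$ needs an argument. If $i$ spikes first, then $\gamma_{ji}$ vanishes at that spike, so $\xi_{ji}=O(uN^{-1/2})$; the other order is symmetric. By domination, the sum of \eqref{order} over $j$ has mean $O(u^3)$, also after multiplication by $b_i$.

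Let $F$ be $\mathcal F_u$-measurable with $|F|\le1_{B_u}1_{U_i=1}$. The expectation $\E^{(r)}[F(h(I^i_u)-\Lambda^i_u)]$ vanishes at $r=0$. By \eqref{pair}, \eqref{order} and \eqref{taylor}, its derivative in $r$ is
\[
\sigma^2\E^{(r)}\Big[Fh'(I^i_u)\frac1N\sum_{j\ne i}\rho_{ij}U_iU_jX^j_u\int_0^uX^i_sg(I^j_s)\,dM^j_s\Big]+O(u^3)+o(1).
\]
Since $X^j_s=\varphi(0)Z^j_{s-}+O(un_j)$ for $s\le u$, almost surely
\[
X^j_u\int_0^uX^i_sg(I^j_s)\,dM^j_s=\varphi(0)^2\int_0^uZ^i_{s-}g(I^j_s)\,dZ^j_s+O\big(b_ib_j(u+1_{n_j\ge2})\big).
\]
The error has mean $O(u^3)$. In the average over $j$, replacing $dZ^j_s$ by $h(I^j_s)ds$ costs $O(N^{-1/2})$ in $L^2$, and turns $g$ into $h'$. By Lemma~\ref{l:small}, replacing $h'(I^i_u)$ and $h'(I^j_s)$ by $h'(0)$ costs $Cu^2(\epsilon+\sqrt u)+o(1)$. Finally, $\frac1N\sum_j\rho_{ij}U_iU_j\to\frac12(\rho_{++}-\rho_{+-})$ if $U_i=1$. So the derivative equals
\[
\chi\,\E^{(r)}\Big[F\int_0^uZ^i_sds\Big]+O\big(u^2(\epsilon+\sqrt u)\big)+o(1).
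\]
By \eqref{pair} and \eqref{order}, replacing $\E^{(r)}$ by $\E^{(1)}=\E_\brho$ here costs $O(u^3)$. Integrate over $r$ and take the supremum over $F$ to get \eqref{echo}.

\medskip\noindent\textbf{Step 2: The test.}
For small $t$, let $\epsilon=t^{1/4}$ and
\[
\mathcal T_t=\frac1N\sum_{i:U_i=1}\Big(Z^i_t-\int_0^t\Lambda^i_udu\Big),\qquad E_{N,t}=B_t^c\cup\Big\{|\mathcal T_t|>\frac{|\chi|h_{\min}t^3}{24}\Big\}.
\]
Under $\PP_0$, $\mathcal T$ is a martingale with variance $O(1/N)$. With \eqref{dirbound} and \eqref{prior}, this gives $\limsup_N\PP_0(E_{N,t})\le C\sqrt t$.

Under $\PP_\brho$, the same variance bound holds with $\tilde\Lambda^i$ in place of $\Lambda^i$. By \eqref{echo}, on $B_t$,
\[
\mathcal T_t=\chi\int_0^t\!\!\int_0^u\frac1N\sum_{i:U_i=1}Z^i_s\,ds\,du
\]
up to an error of $L^1$-norm $Ct^{3+1/4}+o(1)$. The double integral is at least $h_{\min}t^3/13$ with probability tending to one. Hence $\limsup_N\PP_\brho(E_{N,t}^c)\le Ct^{1/4}/|\chi|$. Take $E_N=E_{N,t_N}$ with $t_N\downarrow0$ slowly enough. \qed

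\subsection{Proof of Theorem~\ref{T2}}\label{ss:T2}
We need two more lemmas, whose proofs follow that of the theorem. Put $\eta_u(f)=N^{-1/2}\sum_iU_if(I^i_u)$.

\begin{lemma}\label{l:fix}
For each continuous $S$, \eqref{dmft} has a unique solution among bounded measurable covariance functions, and it depends continuously on $S$.
\end{lemma}

\begin{lemma}\label{l:drift}
For fixed $p$, $\eta_u(h)$ and $\eta_u(h')$ are bounded in $L^p(\PP_\rho)$, uniformly in $N$, $\rho$ and $u\le T$. Moreover, $\E_\rho[(\eta_u(h)-h(0)W)^2]\le C\sqrt u+o(1)$.
\end{lemma}

\noindent\textbf{Proof of 1.:}
The bound on the drift is part of Lemma~\ref{l:drift}. By \eqref{transfer}, the bounds \eqref{dirbound} hold under every $\PP_\rho$ for fixed $p$, with a constant $C_p$. Divide $[0,T]$ into intervals of length $\delta$ and take $p=8$. The probability that $S^N$ oscillates by more than $x$ on one of them has upper limit at most $C\delta^3/x^8$. This gives tightness with continuous limit points. The empirical measures $\mu^N=\frac1N\sum_i\delta_{Z^i}$ and the moments $\mu^N(n^3)$ are tight by domination.

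Let $\theta\ge0$ be continuous, and $f(z)=\exp(-\int\theta\,dz)$. By Lemma~\ref{l:dir}, the observable variable $\mu^N(f)-\bar f$ tends to $0$ in $\PP_0$-probability. By Theorem~\ref{T1}.1, it does so in $\PP_\rho$-probability. Here
\[
\bar f=\pi[\Psi(I)],\qquad\Psi(y)=\exp\Big(-\int_0^T(1-e^{-\theta_t})h(y_t)\,dt\Big).
\]
Replace the variables $v_j-q$ one by one by independent $N(0,\sigma^2)$ variables. As $h\in\mathcal C^3_b$, Lindeberg's argument bounds the total error by $CN^{-1/2}\mu^N(n^3)$. Up to this error, $\bar f$ is the average of $\Psi(qA^N+\sigma Y)$ over a centered Gaussian process $Y$ with covariance $K^N(s,t)=\mu^N(X_sX_t)$. By Gaussian interpolation, the averages belonging to two pairs $(A,K)$ and $(A',K')$ differ by at most
\[
C\Big(\int|A-A'|\,dt+\iint|K-K'|\,ds\,dt+\int|K-K'|(t,t)\,dt\Big).
\]
Pass to a further subsequence and a Skorohod representation in which $(S^N,\mu^N)\to(S,\mu)$ and $\mu^N(n^3)$ converges, almost surely. Then $A^N\to A$ uniformly. Also, $K^N(s,t)\to K(s,t):=\mu(X_sX_t)$ boundedly, for $s,t$ outside the countable set of fixed atoms of $\mu$. Using countably many $\theta$, we see that $\mu$ has the Laplace functional of the Cox process belonging to $(A,K)$. Computing $\mu(X_sX_t)$ for this process gives \eqref{dmft}, so $\mu=\mu_S$ by Lemma~\ref{l:fix}.

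Thus $(S^N,\mu^N)\Rightarrow(S,\mu_S)$. The pairs $(U_i,Z^i)$ are exchangeable and $S^N$ is symmetric in them, so the claimed joint convergence follows.

\medskip\noindent\textbf{Proof of 2.:}
By \eqref{holder} and the portmanteau theorem, $\nu_\rho(O)\le C\nu_{\rho'}(\bar O)^\kappa$ for open $O$. Shrinking neighbourhoods gives $\nu_\rho(B)\le C\nu_{\rho'}(B)^\kappa$ for closed $B$, and inner regularity extends this to Borel sets. Now exchange $\rho$ and $\rho'$.

\medskip\noindent\textbf{Proof of 3.:}
Write $\mathcal Y_u=\OO(u^a)$ if $\limsup_N\sup_\rho\|\mathcal Y_u\|_{L^p(\PP_\rho)}=O(u^a)$ as $u\downarrow0$, for every $p$. Define $\oo(u^a)$ in the same way. By H\"older's inequality, a variable that is $\OO(u^a)$ is $\oo(u^a)$ as soon as this holds for $p=1$. We abbreviate $h_0=h(0)$, $h_0'=h'(0)$, $\varphi_0=\varphi(0)$, and put $M^U=N^{-1/2}\sum_iU_iM^i$.

\medskip\noindent\textbf{Step 3.1: Orders of magnitude.}
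We have $\bar b(u)=\OO(u)$ and $M^U_u=\OO(\sqrt u)$. By Lemma~\ref{l:drift},
\[
S^N_u=M^U_u+\OO(u),\qquad\eta_u(h)=h_0W+\oo(1).
\]
By \eqref{mean}, the plain $R$ equals $\E[\hat R\,|\,U,V,Z]$. So \eqref{dirbound} and \eqref{transfer} give $R^*_u=\OO(\sqrt u)$. By \eqref{lln}, $\frac1N\sum_i\int_0^ub_i(s-)(dn_i(s)+ds)=\OO(u^2)$. Hence \eqref{bracket} and Lemma~\ref{l:mart} give $\Theta_u=\OO(u^{3/2})$. Since $A^N_u=\OO(\sqrt u)$, Lemma~\ref{l:small} with $\epsilon=u^{1/4}$ yields
\begin{equation}\label{smallI}
\frac1N\sum_i\psi(I^i_u)=\oo(1),\qquad\frac1N\sum_ib_i(u)\psi(I^i_u)=\oo(u).
\end{equation}

\noindent\textbf{Step 3.2: $\sup_{s\le u}|R(u,s)-\varphi_0g(0)M^U_s|=\oo(\sqrt u)$.}
For $s\le u$ and a marked configuration $z$, let
\[
f_s(z)=\alpha^{-1}\big((X_u(z)-\varphi_0)(z^1_s-z^2_s)+X_u(z)(z^3_s-s)\big).
\]
This vanishes if there is no spike in $[0,u]$. If the only point in $[0,u]$ is a spike before $u$, then $|X_u-\varphi_0|\le Cu$. Two or more points, one of them between $s$ and $s'$, contribute $O(u|s-s'|)$ to $[f_s-f_{s'}]^2$. Therefore $[f_s-f_{s'}]^2\le Cu|s-s'|$. By Lemmas~\ref{l:dir} and~\ref{l:chain} and by \eqref{transfer},
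\[
\sup_{s\le u}\Big|\frac1{\sqrt N}\sum_jU_jf_s(\bZ^j)\Big|=\OO(u).
\]
Take conditional expectations given $(U,V,Z)$. Up to $\OO(u)$, uniformly in $s\le u$, we find that $R(u,s)$ equals $\varphi_0N^{-1/2}\sum_jU_j\int_0^sg(I^j_r)\,dZ^j_r$, that is,
\[
\varphi_0\Big(g(0)M^U_s+\frac1{\sqrt N}\sum_jU_j\int_0^s\big(g(I^j_r)-g(0)\big)dM^j_r+\int_0^s\eta_r(h')\,dr\Big).
\]
The supremum of the second term is $\oo(\sqrt u)$ by the Burkholder--Davis--Gundy inequality and \eqref{smallI}. That of the third is $\OO(u)$ by Lemma~\ref{l:drift}.

\medskip\noindent\textbf{Step 3.3: The derivative.}
Let $\vartheta_u=N^{-1/2}\sum_iU_i\Gamma^i_uh(I^i_u)$ be the density of $\langle M^U,\Theta\rangle$, and let $\bar X=\frac1N\sum_iX^i$. By \eqref{gamma}, \eqref{smallI} and Step 3.2,
\begin{align*}
\vartheta_u&=\frac1N\sum_ih'(I^i_u)\int_0^{u-}X^i_s\,R(u,ds)+\OO(u^2)\\
&=h'_0\varphi_0g(0)\int_0^u\bar X_s\,dM^U_s+\oo(u^{3/2}).
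\end{align*}
In particular, $\vartheta_u=\OO(u^{3/2})$. Since $F^N_t=2\int_0^tS^N_{u-}dS^N_u$ and $dS^N_u=dM^U_u+\eta_u(h)du$,
\[
\E_\rho[F^N_t\Theta_t]=2\int_0^t\Big(\E_\rho[S^N_u\vartheta_u]+\E_\rho[S^N_u\eta_u(h)\Theta_u]\Big)du .
\]
By Step 3.1, the second expectation is $h_0\E_\rho[WM^U_u\Theta_u]+\oo(u^2)$. This is $\oo(u^2)$, because $\E_\rho[WM^U_u\Theta_u]=\int_0^u\E_\rho[W\vartheta_s]ds=\OO(u^{5/2})$.

For the first expectation, put $\bar\lambda_s=\frac1N\sum_ih(I^i_s)$. By \eqref{smallI}, $\bar\lambda_s=h_0+\oo(1)$. Moreover, $\bar X_s=\OO(s)$ and $\E_\rho\bar X_s=\varphi_0h_0s+\oo(s)$. Thus
\[
\E_\rho[S^N_u\vartheta_u]=h_0'\varphi_0g(0)\int_0^u\E_\rho[\bar X_s\bar\lambda_s]\,ds+\oo(u^2)=\tfrac12\varphi_0^2(h_0')^2h_0\,u^2+\oo(u^2).
\]
By \eqref{score}, $\partial_\rho\E_\rho F^N_t=\frac13\sigma^2\varphi_0^2(h'_0)^2h_0t^3+\oo(t^3)$. Integration over $\rho$ gives the formula in 3.

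Finally, by 1.\ and uniform integrability, along the subsequence in 2.,
\[
\E_\rho F^N_t\to\int\Big(S_t^2-\int z_t\,\mu_S(dz)\Big)\nu_\rho(dS).
\]
The integrand does not depend on $\rho$. If $\rho\ne\rho'$ and $\varphi_0h_0'\ne0$, the two integrals differ for small $t$, so $\nu_\rho\ne\nu_{\rho'}$. \qed

\begin{proof}[Proof of Lemma~\ref{l:fix}]
The right side of \eqref{dmft} is the second moment function of $X$ under a Cox process with bounded intensity. Hence it is a bounded, Lipschitz covariance function. By Gaussian interpolation, passing from $(A,K)$ to $(A',K')$ changes $\E[\lambda_r]$ and $\E[\lambda_r\lambda_{r'}]$ by at most $C(\sup|A-A'|+d_{r\vee r'})$, where $d_t=\sup_{[0,t]^2}|K-K'|$. On $[0,t]^2$, the right side of \eqref{dmft} thus changes by at most $C\sup|A-A'|+C\int_0^td_r\,dr$. Picard iteration and Gronwall's inequality give the claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:drift}]
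Freeze the model at $t_0=u$ and use the horizon $T+1$. This leaves the law up to time $u$ unchanged, and afterwards $I^i_t=I^i_u$. In the marked version, $N^{-1/2}\sum_iU_i(Z^{i,a}_{u+1}-Z^{i,a}_u)$ is bounded in $L^p(\PP_\rho)$ by Lemma~\ref{l:dir} and \eqref{transfer}. Its conditional mean given $\mathcal G_u$ is $\eta_u(h_a)$. Since $h=h_1+h_2$ and $\alpha h'=h_1-h_2$, the first claim follows.

Return to the plain version, still frozen, and let $D=\eta_u(h)-h(0)W$. The variable
\[
F=\big(S^N_{u+1}-S^N_u-h(0)W\big)^2-\frac1N\sum_i(Z^i_{u+1}-Z^i_u)
\]
is bounded in $L^2$, and $\E_\rho F=\E_\rho D^2$. By \eqref{mean}, \eqref{dirbound} and \eqref{transfer}, $R^*_{u+1}$ is bounded in every $L^p$. Because of the freezing, $\|\bar b(u+1)\|_p\le Cu+o(1)$. So \eqref{bracket} gives $\E_\rho\Theta_{u+1}^2\le Cu+o(1)$, and \eqref{score} gives
\[
\E_\rho D^2\le\E_0D^2+C\sqrt u+o(1).
\]
Under $\PP_0$, the columns of $V$ are independent given $\mathcal F_u$. The conditional variance of $D$ is therefore at most $C\pi[I_u^2]\frac1N\sum_ie^{Cn_i(u)}$. Its conditional mean is $\pi[(h(I_u)-h(0))\mathcal M_u]$, where $\mathcal M_u(v)=N^{-1/2}\sum_iU_i\ell^i_u(v)$, and the square of this mean is at most $C\pi[I_u^2]\,\pi[\mathcal M_u^2]$. Now
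\[
d\ell^i_t(v)=\ell^i_{t-}(v)\Big(\frac{h(I_t(v))}{\Lambda^i_t}-1\Big)\big(dZ^i_t-\Lambda^i_tdt\big),
\]
so $\mathcal M(v)$ is a martingale started in $W$. By Lemma~\ref{l:mart} and \eqref{lln}, it is bounded in $L^4$, uniformly in $v$. Finally, $\|\pi[I_u^2]\|_2\le Cu+o(1)$ by \eqref{prior} and \eqref{dirbound}. The Cauchy--Schwarz inequality gives $\E_0D^2\le Cu+o(1)$.
\end{proof}

\end{document}
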